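# Overbooking on Matroids: The ℓ-out-of-k Single-Sample Prophet Inequality Holds on Every Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell$-out-of-$k$ model of Ezra, Feldman and Nehama, an online algorithm books up to $k$ elements and is paid for the best $\ell$. They asked what happens when these two limits are replaced by matroids. We treat the following version, for an arbitrary matroid $M$. The booked set must be a union of $k$ independent sets of $M$, and the algorithm is paid for its best subset that is a union of $\ell$ independent sets.

For all $M$ and all $\ell\le k$, we give a polynomial-time prophet algorithm that uses one sample from each distribution. In every fixed arrival order, its competitive ratio is $1-2\ell e^{-\Omega((k-\ell)^2/k)}$. This is the bound previously known for rank one, and it depends on neither the rank nor the size of $M$. In the worst case over matroids, the loss is optimal up to the constant in the exponent and a factor polynomial in $\ell$.

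For secretaries we obtain the same bound on every matroid when $k-\ell\le \ell^{2/3}$, where it is optimal in the same sense, and a weaker bound for larger $k$. Both algorithms yield truthful overbooking mechanisms with the same welfare guarantees.

## 1 Introduction

Suppose that $n$ nonnegative values are shown to a seller one at a time, and each must be taken or refused on the spot. The seller is compared with the best feasible selection in hindsight. Two standard assumptions make this comparison meaningful.

**Prophet.** The values are independent random variables. Under a matroid constraint, half of the expected optimum is attainable when the distributions are known [KW12]. In a fixed arrival order, one sample from each distribution already suffices [ABH+26].

**Secretary.** The values are arbitrary, and their order is uniformly random. Under a matroid constraint, a $1/e$ fraction of the optimum is attainable [ABH+26].

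Neither constant can be improved, even when only one element may be selected.

**Overbooking under a matroid.** Ezra, Feldman and Nehama [EFN18] showed that both barriers fall quickly once a few selections can be returned. If the seller books $k$ elements and keeps the best $\ell$, then one sample per distribution gives the ratio $1-\ell e^{-\Theta((k-\ell)^2/k)}$. They left open the extension in which one matroid limits what is kept and a second limits what is booked. Here are two examples.

*Flights.* Each passenger is willing to take any of several flights, and each flight has $\ell$ seats. The carrier may issue tickets as long as the ticket holders could be placed at most $k$ to a flight.

*Networks.* An operator will activate links that form $\ell$ forests. It may reserve links that form $k$ forests.

The analysis for cardinality constraints controls a single count. A matroid has a count for every flat, and a large matroid has many flats that are overloaded by chance. These overloads can combine. In a graph, a few overloaded paths of cheap edges can exhaust the capacity needed by one valuable edge that has not yet arrived. Excluding all overloads by a union bound requires an amount of overbooking that grows with the size of the matroid.

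We show that, up to a constant factor, the overbooking that suffices in the single-sample bound of [EFN18] suffices on every matroid.

### 1.1 Our Model

Let $M$ be a matroid on an $n$-element set $E$, with rank function $r$ and closure $\mathrm{cl}$. Loops are always rejected, so we assume that there are none. The *$a$-fold union* $M^{(a)}$ is the matroid whose independent sets are the unions of $a$ independent sets of $M$.

Fix integers $1\le \ell\le k$. In the *$\ell$-out-of-$k$ problem on $M$*, an algorithm irrevocably accepts a set $W$ that is independent in $M^{(k)}$. Its payoff is the largest value of a subset of $W$ that is independent in $M^{(\ell)}$. The benchmark is the same quantity for $W=E$. The *competitive ratio* is the worst-case ratio of the two expectations, and the *loss* is one minus this ratio.

Rank one gives the model of [EFN18]. The case $\ell=1$ allows an arbitrary matroid for the final selection. The second matroid may then be any matroid in which all unions of $k$ feasible sets are independent.

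In the *single-sample prophet* model, the values $v_e$ are independent and their distributions are unknown. The algorithm first receives one independent sample of each value. The arrival order is fixed independently of the samples, the values and the algorithm's coins, and need not be known in advance.

In the *secretary* model, the values are fixed, the order is uniformly random, and $n$ is known.

Our algorithms run in polynomial time. They only compare values, and they query independence only on elements for which they have seen a sample or a value.

### 1.2 Our Results and Techniques

Write $\Delta=k-\ell$. Table 1 lists our bounds, with theorem numbers in parentheses. All hidden constants are absolute.

| | Lower bound (every matroid) | Upper bound (rank one) |
|---|---|---|
| Single-sample prophet, fixed order | $1-2\ell e^{-\Omega(\Delta^2/k)}$ (2) | $1-\Omega(\ell^{-3})e^{-O(\Delta^2/k)}$ (8) |
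| Secretary | $1-2\ell e^{-\Omega(\min\{\Delta^2/k,\sqrt\Delta\})}$ (9) | the same bound, if $\Delta+1\le \ell/4$ (8) |

*Table 1: Competitive ratios for the $\ell$-out-of-$k$ problem.*

**Prophet scenarios.**

**Theorem [single-sample, positive result].** On every matroid and in every fixed order, one sample per element suffices for the ratio $1-2\ell e^{-\Omega(\Delta^2/k)}$.

**Theorem [single-sample, negative result].** In rank one, every single-sample algorithm has loss at least $\Omega(\ell^{-3})e^{-O(\Delta^2/k)}$.

Thus, for all sufficiently small $\varepsilon\le \ell^{-4}$, the overbooking that is necessary and sufficient for loss $\varepsilon$ on all matroids is
$$k-\ell=\Theta\Big(\sqrt{\ell\log(1/\varepsilon)}+\log(1/\varepsilon)\Big).$$

The algorithm groups the elements into value classes, so that the rank of the sample grows by a large factor from one class to the next. It then uses two pools.

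The *main pool* serves elements that are spanned by samples of their own class and heavier classes. Here we tolerate overloaded flats. Within one class, the largest excess of arrivals over samples is exponentially small relative to the rank of the class. Across classes, the samples of heavy classes hold places that light classes may not take. Overloads among the many light elements therefore cannot harm the few heavy ones.

The *reserve* serves the remaining elements, for which no sample holds a place. They are sparse enough that a constant-factor waste of capacity is affordable. We use the reversible updates of Singla [Sin26], run jointly on many tracks so that each arrival has many chances.

**Secretary scenarios.**

**Theorem [secretary, positive result].** On every matroid, the ratio $1-2\ell e^{-\Omega(\min\{\Delta^2/k,\sqrt\Delta\})}$ is attainable.

The exponent has the optimal order for $\Delta\le \ell^{2/3}$. The secretary bound of [EFN18] does not cover this range even in rank one, since it requires $k\ge 8\ell$. We do not determine the optimal secretary exponent for larger $\Delta$. In rank one with $k$ much larger than $\ell$, the bound of [EFN18] is stronger than ours.

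**Implications to mechanism design.** In both algorithms, acceptance is monotone in the arriving value. Section 4 turns them into truthful two-phase mechanisms with no further loss of welfare.

### 1.3 Related Work

The rank-one problem with $\ell=1$ goes back to Gilbert and Mosteller [GM66] and to Assaf and Samuel-Cahn [AS00]. Har-Peled, Harb and Livanos [HHL24] obtain loss $e^{-k/e+o(k)}$ for it when the distributions are known. Ortiz-Angel and Soto [OS26] study the secretary version of our model with $\ell=1$. They obtain exponentially small loss for transversal, laminar and column-sparse matroids.

For $\ell=k$, Alon et al. [AGP+25] prove a $1-O(\sqrt{\log k/k})$ prophet inequality with known distributions. Gujjar et al. [GHKQ25] prove a $1-O(\sqrt{\log n/k})$ secretary bound. As a by-product, Corollary 10 obtains the first bound from one sample and replaces $n$ by $k$ in the second. For $\ell=k=1$, Singla [Sin26] resolved the matroid secretary conjecture, and Abdi et al. [ABH+26] give the optimal constants in both models.

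Besides Singla's reversible updates, we borrow several ideas.

- Letting each element play either its sample or its value is due to Azar, Kleinberg and Weinberg [AKW14].
- Conditioning on the unordered pair of sample and value is used in [EFN18].
- Filtering by the greedy solution of a sample, and union bounds over flats, are in the style of Karger [Kar98].
- Contracting the span of heavier samples is central to Feldman, Svensson and Zenklusen [FSZ15].
- The Poisson estimate inside Lemma 7 is a standard correlation-gap bound (compare [DRY11]). We include a proof.

## 2 ℓ-out-of-k Prophet Inequalities

Order the elements by value, and write $f\succ e$ if $f$ is heavier than $e$. Let $Y_{\succ e}=\{f\in Y:f\succ e\}$. A *prefix* is an initial segment of this order. Write $r(S\mid V)=r(S\cup V)-r(V)$.

Let $G_a(Y)$ be the greedy basis of $Y$ in $M^{(a)}$. We say that $e$ *passes $Y$ at level $a$* if $e\in G_a(Y+e)$. Equivalently, $Y_{\succ e}$ does not span $e$ in $M^{(a)}$. We use two standard facts [Sch03].

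**(F1)** The fewest elements whose removal from $A$ leaves an independent set of $M^{(a)}$ is $\max_S\big(|A\cap S|-a\,r(S)\big)$.

**(F2)** Adding an element to $Y$ expels at most one element from $G_a(Y)$, and brings in no element other than itself.

Throughout, $s$ is an integer larger than a suitable absolute constant $s_0$, and
$$\sigma(x)=\sqrt{sx}+s .$$

### 2.1 Single-Sample Algorithm

Both of our algorithms are assembled from *rounds*. A round is given by an ordered matroid, a number $p\le 1/2$, and a *schedule*, which is a second linear order on $E$.

Each element has a random *role*. It is *sampled* with probability $p$, *live* with probability $p$, and *absent* otherwise. The roles are independent of one another and of the schedule. The algorithm receives the set $Z$ of sampled elements. The sampled and live elements are then presented according to the schedule, and the algorithm may accept live ones.

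**Proposition 1.** *For every integer $1\le a\le e^s$ there is an algorithm $\mathrm{BOOK}(a)$ for a round with the following properties.*

1. *Its accepted set is independent in $M^{(a+O(\sigma(a)))}$.*
2. *For every prefix $H$, the expected number of live elements of $H$ that pass $Z$ at level $a$ and are rejected is at most $e^{-s}r(H)$.*

We prove this in Section 2.2. For the prophet algorithm, set
$$\lambda=\lceil 2\ell+10\sigma(\ell)\rceil,\qquad a=\lceil \lambda/4+5\sigma(\lambda/4)\rceil+1 .$$

**Algorithm $\mathrm{PROPHET}(s)$.**

- **Offline:** Color each element 1 or 2, uniformly and independently. Break ties among samples and values by independent uniform numbers.
- **Online:** Run two copies of $\mathrm{BOOK}(a)$, with the arrival order as the schedule. In copy $i$, the elements of color $i$ are live and carry their values. The other elements are sampled and carry their samples. Accept whatever either copy accepts.

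**Theorem 2.** *There is an absolute constant $c>0$ such that, for every matroid and all $\ell\le k$, some single-sample algorithm has the following guarantee. Its accepted set $W$ is independent in $M^{(k)}$. For every product distribution and every fixed arrival order,*
$$\mathbb E\,v\big(W\cap G_\ell(E)\big)\ \ge\ \Big(1-2\ell e^{-c(k-\ell)^2/k}\Big)\,\mathbb E\,v\big(G_\ell(E)\big).$$

We must show that optimal elements usually pass the sample. This takes two lemmas, which share the following construction.

**The chain of an optimum.** Let $O=G_m(E)$. For $e\in E$, let $F_e$ be the largest set with $|O_{\succ e}\cap F_e|=m\,r(F_e)$. It exists because such tight sets are closed under union, and it is a flat. The flats $F_e$ grow as $e$ gets lighter. By (F1),
$$e\notin O\iff e\in F_e,\qquad\text{and}\qquad O\cap F_e\subseteq O_{\succ e}.$$

List the distinct flats $F_e$ as $\emptyset=C_0\subset\dots\subset C_q=C$, put $C_{q+1}=E$, and let
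$$M'=\bigoplus_{i=1}^{q+1}(M|C_i)/C_{i-1}.$$
We have $|O\cap C_i|=m\,r(C_i)$ for $i\le q$. By (F1), $O$ is therefore independent in $M'^{(m)}$, and $O\cap C$ is a union of $m$ disjoint bases of $M'|C$.

**Lemma 3.** *Let $m\le e^s$ and $0<t\le1$. Let $Y\subseteq E$ be random, with $\mathbb E\,z^{|Y\cap S|}\le e^{t|S|(z-1)}$ for all $S\subseteq E$ and $z\ge1$. Let $a\ge tm+5\sigma(tm)+1$ be an integer. For every prefix $H$, the expected number of elements of $G_m(E)\cap H$ that do not pass $Y$ at level $a$ is at most $e^{-s}r(H)$.*

*Proof.* Restrict the matroid to $H$, and form the chain of $O=G_m(E)$. Let $U$ be the set of elements of $O$ that do not pass. Since $O$ is a union of $m$ independent sets of $M'$, some $U_0\subseteq U$ of size at least $|U|/m$ is independent in $M'$.

Let $J_0$ be a largest subset of $Y\cap O$ that is independent in $M'^{(a-1)}$, and let $\nu=|Y\cap O|-|J_0|$. Then $J=J_0\cup U_0$ is independent in $M'^{(a)}$.

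Consider $e\in J$. Every element outside $O$ that is heavier than $e$ lies in $F_e$. The set $J\setminus F_e$ contains $e$ and is independent in $(M/F_e)^{(a)}$. So $F_e\cup(J-e)$ does not span $e$ in $M^{(a)}$. It follows that
$$J\subseteq G_a\big(J\cup(Y\setminus O)\big).$$
Now add the at most $\nu$ missing elements of $Y$. The resulting set is $Y\cup U_0$, whose greedy basis avoids $U_0$. By (F2), $|U_0|\le\nu$, and so $|U|\le m\nu$.

By (F1), $\nu$ is the maximum of $|Y\cap S|-(a-1)r_{M'}(S)$ over the flats $S$ of $M'|O$. There are at most $\binom{|O|}{\rho}$ flats of rank $\rho$, and each has at most $m\rho$ elements. Take $\theta=\min\{1,\sqrt{s/(tm)}\}$. Then
$$tm(e^\theta-1)-\theta(a-1)\le tm\theta^2-5\theta\sigma(tm)\le-4s .$$
Summing over the flats gives $\mathbb E e^{\theta\nu}\le(1+e^{-4s})^{|O|}$. By Jensen's inequality,
$$\mathbb E|U|\le m|O|e^{-4s}/\theta\le m^{5/2}e^{-4s}r(H)\le e^{-s}r(H).\qquad\square$$

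For the second lemma, replace each element by two parallel *items*. Let $\hat E$ be the set of items, with an arbitrary fixed order. Let $X$ contain one item of each element, chosen uniformly and independently.

**Lemma 4.** *If $\ell\le e^s$, then for every prefix $H$ of $\hat E$,*
$$\mathbb E\,\big|\big(G_\ell(X)\setminus G_\lambda(\hat E)\big)\cap H\big|\le e^{-s}r(H).$$

*Proof.* Restrict to $H$, and form the chain of $O=G_\lambda(\hat E)$. Let $P=X\cap O\cap C$. Let $\nu$ be $\ell\,r(C)$ minus the rank of $P$ in $M'^{(\ell)}$.

We can complete $P$ to contain $\ell$ disjoint bases of $M'|C$ by adding $\nu$ parallel copies of items. Make these copies heavier than all items. Every $e\in X\setminus O$ lies in $F_e$, which now has $\ell$ disjoint bases heavier than $e$. So the greedy basis of the enlarged $X$ avoids $X\setminus O$. Deleting the copies and applying (F2) gives $|G_\ell(X)\setminus O|\le\nu$.

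It remains to bound $\mathbb E\nu$. Each element contributes zero or one item to $P$, independently. Rank is concave in the number of parallel copies of an element. Hence $\mathbb E\nu$ can only increase if $P$ instead receives an independent $\mathrm{Poisson}(1/2)$ number of copies of each item of $O\cap C$.

Generate these copies over the time interval $[0,\lambda/2]$, at rate $1/\lambda$ per item. Place each copy in the first of $\ell$ layers that does not span it in $M'$, and discard it if there is none. The spans of the layers are nested.

Let $d_j$ be $r(C)$ minus the size of layer $j$. A copy enters one of the first $j$ layers exactly when layer $j$ does not span it. This happens at rate at least $d_j$, because $O\cap C$ consists of $\lambda$ bases. So the functions $D_j(\tau)=\mathbb E[d_1+\dots+d_j]$ satisfy
$$D_j'\le-(D_j-D_{j-1}),\qquad D_j(0)=j\,r(C),\qquad D_0=0 .$$

For $\theta>0$, the functions $\theta^{-1}r(C)\exp\big(\theta j-(1-e^{-\theta})\tau\big)$ satisfy the first relation with equality and have larger boundary values. By induction on $j$, they bound $D_j(\tau)$ from above.

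Take $\theta=\min\{1,\sqrt{s/\ell}\}$, $j=\ell$ and $\tau=\lambda/2$. The exponent is at most $\theta^2\ell/2-\frac52\theta\sigma(\ell)\le-2s$. Thus $\mathbb E\nu\le\sqrt\ell\,e^{-2s}r(H)\le e^{-s}r(H)$. $\square$

*Proof of Theorem 2.* First let $s>s_0$ satisfy $\ell\le e^{s/2}$, so that $\lambda,a\le e^s$. Run $\mathrm{PROPHET}(s)$. Since $a=\ell/2+O(\sigma(\ell))$, the set $W$ is independent in $M^{(\ell+O(\sigma(\ell)))}$.

Condition on the unordered pair of sample and value of each element, including the tie-breakers. These pairs form $\hat E$, and the values form the random set $X$. Fix a prefix $H$ of $\hat E$. An item of $G_\ell(X)\cap H$ can be missed in three ways.

1. *It lies outside $G_\lambda(\hat E)$.* Lemma 4 applies.
2. *It lies in $G_\lambda(\hat E)$, but does not pass the sampled set of its copy at level $a$.* That set takes at most one item from each element, each with probability $1/4$, independently across elements. So Lemma 3 applies to each copy, with $m=\lambda$ and $t=1/4$.
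3. *It passes, but is rejected.* In a given copy, the item that an element carries is uniform and independent of its color. Conditional on the carried items, the copy is a round with $p=1/2$. So Proposition 1 applies to each copy.

The expected number of missed items is at most $5e^{-s}r(H)$. Also $\mathbb E|G_\ell(X)\cap H|\ge\mathbb E\,r(X\cap H)\ge r(H)/2$. The item values are a nonnegative combination of indicators of prefixes. Hence at most a $10e^{-s}$ fraction of the expected optimum is missed.

Finally, take $s=\lfloor c_1\Delta^2/k\rfloor$. Then $\sigma(\ell)\le(\sqrt{c_1}+c_1)\Delta$, so $W$ is independent in $M^{(k)}$ if the constant $c_1$ is small. Choose $c$ much smaller than $c_1$. If $c\Delta^2/k\le\ln 2\ell$, the claim is vacuous. Otherwise $s>s_0$, $\ell\le e^{s/2}$ and $10e^{-s}\le e^{-c\Delta^2/k}$. $\square$

### 2.2 Booking a Round

$\mathrm{BOOK}(a)$ runs two procedures, RESERVE and MAIN, separately. It accepts an element if either procedure does.

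**Algorithm RESERVE.** Let $T=48s$. There are 48 *desks*, and each live element is sent to a uniformly random one. Each desk has $T$ *tracks* and acts as follows.

- **Offline:** Place each element of $Z$ independently in one of the sets $Z_0,Y_1,\dots,Y_T,Y_1',\dots,Y_T'$. The set $Z_0$ has probability $1/3$, and each other set has probability $1/(3T)$. *Mark* each element of $\bigcup_jY_j$ independently with probability $1/8$.
- **Online:** Suppose that the presented element $e$ is marked, or is live at this desk. Call track $j$ *open* if $e\in G_1(Y_j+e)$ and $G_1(Y_j-e)\setminus G_1(Y_j+e)$ contains no marked element. Let $o$ be the number of open tracks. If $o<T/2$, do nothing. Otherwise:
  - if $e$ is live, accept it, mark it, and add it to $Y_j$ for a uniformly random open $j$;
  - if $e$ is a marked sample and its own track is open, remove it from that track with probability $T/(2o)$.

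**Lemma 5.** *RESERVE accepts a union of $48T$ independent sets. For every prefix $H$, the expected number of live elements of $H$ that pass $Z$ at level 1 and are rejected by RESERVE is at most $6e^{-2s}r(H)$.*

*Proof.* An accepted element stays in $G_1(Y_j)$ for its track $j$. Indeed, insertions expel no marked element, and a removal expels no other element. This proves the first claim.

Fix a desk. Call an element *waiting* if it is live at this desk and in no track, or if it has been removed from a track. The *state* of an element records whether it is waiting, which of the $2T+1$ sets contains it, and, if it is in a track, whether it is marked.

Initially the states are independent. An element is waiting with probability $\rho=p/48$, and is marked in a given track with probability $2\rho/T$.

The step for $e$ changes only the state of $e$, and the open tracks depend only on the other states. For an open track $j$, the probability flows between "waiting" and "marked in $j$" are equal:
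$$\rho\cdot\frac1o=\frac{2\rho}T\cdot\frac T{2o}.$$
So every step preserves the initial product distribution. In particular, this is the distribution just before $e$ is presented. At that moment the state of $e$ and the sets $Z_0,Y_j'$ are still the initial ones.

Condition on $e$ being waiting at that moment, and on $Z_0$. Suppose that $e$ passes $Z$ at level 1 and is rejected. Then $e$ passes $Z_0$ and every $Y_j'$, and one of two events occurs.

1. *The element $e$ passes every $Y_j'$, but fails to pass more than $T/4$ of the sets $Y_j$.* Swapping $Y_j$ with $Y_j'$, for any collection of indices, preserves the joint distribution of these sets. So this event has probability at most $2^{-T/4}$.
2. *In more than $T/4$ tracks, $e$ would expel a marked element.* Given the sets $Y_j$, the expelled elements are distinct, and each is marked independently with probability $1/8$. By the Chernoff bound, this event has probability at most $e^{-T/24}$.

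Summing over the desks and over $e\in H$, the expectation in the lemma is at most
$$2e^{-2s}\sum_{e\in H}p\Pr[e\in G_1(Z_0+e)]=6e^{-2s}\,\mathbb E|G_1(Z_0)\cap H|\le6e^{-2s}r(H).\qquad\square$$

We turn to the main pool. Put
$$\theta=\tfrac14\min\{1,\sqrt{s/a}\},\qquad\delta=\lceil2\theta a+7s/\theta\rceil=O(\sigma(a)),\qquad\Gamma=\lceil e^{3s}\rceil .$$
For $j\ge1$, define
$$H_j=\{e:r(Z_{\succ e})<\Gamma^j\},\qquad V_j=\mathrm{cl}(Z\cap H_j),\qquad K_j=H_j\cap V_j .$$
All three sets are empty for $j\le0$. Each $H_j$ is a prefix, and $r(V_j)\le\Gamma^j$. The elements of $H_j\setminus H_{j-1}$ form *class $j$*.

For $b\le a$, let $B_b=G_b(Z)$, and let $R_b$ be the set of live elements that pass $Z$ at level $b$. For $i\ge0$, define the submodular function
$$f_i(S)=a\,r(S)+3\delta\,r(S\mid V_i)+3\delta\,r(S\mid V_{i-1}).$$

**Algorithm MAIN.** Start with $A=\emptyset$. When an element of $R_a\cap\mathrm{cl}(Z)$ is presented, add it to $A$ if doing so preserves
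$$g_i(S):=|(A\setminus K_i)\cap S|+|B_a\cap H_i\cap S|-f_i(S)\le0\qquad\text{for all }i\ge0\text{ and }S\subseteq E.\tag{1}$$

Constraint $i$ makes the lighter classes leave room for the greedy samples in $H_i$, with extra room throughout their span.

The constraints hold initially. Constraint 0 makes $A$ independent in $M^{(a+6\delta)}$. Only $O(\log n)$ indices $i$ matter, and each can be tested by submodular minimization over the elements seen so far.

The next lemma compares live elements with samples in all flats at once. Call a random set $I$ *predictable* if, for every $e$, the event $e\in I$ is determined by the roles of the elements heavier than $e$. The sets $H_j$ and their differences are predictable. Define
$$D_b(I)=\max_{S\text{ a flat}}\Big(|R_b\cap I\cap S|-|B_b\cap I\cap S|-\delta\,r(S)\Big)\ \ge 0.$$

**Lemma 6.** *If $b\le a$ and $I$ is predictable, then $\mathbb E D_b(I)\le2\theta^{-1}e^{-7s}\,\mathbb E|B_b\cap I|$.*

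*Proof.* List $(R_b\cup B_b)\cap I$ as $e_1\succ\dots\succ e_N$. Reveal the roles from heaviest to lightest. For each element, first reveal only whether it is absent. When $e_i$ has been identified, it is still equally likely to be live or sampled. In particular, $\mathbb EN=2\,\mathbb E|B_b\cap I|$.

Let $\xi_i=e^\theta$ if $e_i$ is live, and $\xi_i=e^{-\theta-2\theta^2}$ otherwise. Since $\theta\le1/4$, the conditional mean of $\xi_i$ is at most 1. With $\eta=e^{-7s}$, define
$$\Phi_h=\sum_{Q\subseteq\{e_1,\dots,e_h\}}\eta^{|Q|}\prod_{i\le h:\ e_i\in\mathrm{cl}(Q\cap\{e_1,\dots,e_i\})}\xi_i .$$
Each term of $\Phi_{h-1}$ gives rise to two terms of $\Phi_h$, whose conditional means total at most $1+\eta$ times that term. So $(1+\eta)^{-h}\Phi_h$ is a supermartingale starting at 1. Jensen's inequality gives $\mathbb E\ln\Phi_N\le\eta\,\mathbb EN$.

Given a flat $S$, take $Q=G_1(\{e_1,\dots,e_N\}\cap S)$. Its product runs over exactly the $e_i\in S$. Using $|Q|\le r(S)$ and $|B_b\cap S|\le a\,r(S)$, we get
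$$\ln\Phi_N\ge\theta\big(|R_b\cap I\cap S|-|B_b\cap I\cap S|\big)-(2\theta^2a+7s)\,r(S).$$
Hence $\theta D_b(I)\le\ln\Phi_N$. $\square$

Let $U_j$ be the set of elements of $R_a\cap(K_j\setminus K_{j-1})$ that MAIN rejects.

**Lemma 7.** *For every schedule and every $j\ge1$,*
$$|U_j|\le D_a(H_j\setminus H_{j-1})+D_a(H_j\setminus H_{j-2})+2D_1(H_j)+2(a+9\delta)\,r(V_{j-2}).$$

*Proof.* Evaluate the functions $g_i$ at the final set $A$. They are supermodular, integer-valued and nonpositive. Each $e\in U_j$ has an index $i<j$ and a set $S_e\ni e$ with $g_i(S_e)=0$. Indeed, this held when $e$ was rejected, and $A$ only grows.

Split $U_j$ into the elements whose index is $j-1$ and those whose index is at most $j-2$. Let $U$ be one of the two parts, assumed nonempty. Put $m=j-1$ for the first part and $m=j-2$ for the second.

*We first find a flat $S\supseteq U$ with*
$$g_m(S)\ge-|A\cap K_{j-2}|.\tag{2}$$

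For the first part, let $\hat g=g_{j-1}$. For the second, let $\hat g(S)=g_{j-2}(S)+|A\cap K_{j-2}\cap S|$. By submodularity, $f_i-f_m$ is nondecreasing in $S$ whenever $i\le m$. So $\hat g-g_i$ is nondecreasing for every index $i$ that occurs in $U$. For any set $S$ and any $e\in U$ with index $i$,
$$\hat g(S\cup S_e)-\hat g(S)\ \ge\ g_i(S\cup S_e)-g_i(S)\ \ge\ g_i(S_e)-g_i(S\cap S_e)\ \ge\ 0 .$$
Start from the empty set, add the sets $S_e$ one at a time, and take the closure. The resulting flat has $\hat g(S)\ge0$, which implies (2).

*Next we compare constraint $m$ with constraint $j$.* This cancels all lighter classes. Let $I=H_j\setminus H_m$. Subtracting $g_j(S)\le0$ from (2) gives
$$|A\cap(K_j\setminus K_m)\cap S|\ \ge\ |B_a\cap I\cap S|+(f_m-f_j)(S)-|A\cap K_{j-2}|.\tag{3}$$
Let $S'=S\cap V_j$, which is a flat. Then
$$(f_m-f_j)(S)\ \ge\ 3\delta\big(r(S\mid V_{j-2})-r(S\mid V_j)\big)\ \ge\ 3\delta\big(r(S')-r(V_{j-2})\big).\tag{4}$$

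The elements counted on the left of (3), and those of $U$, lie in $R_a\cap S'$ and in $K_j\setminus K_m$. Each of them lies either in $I$ or in $H_m\setminus V_m$. In the latter case it passes $Z$ at level 1. Since $|B_1\cap S'|\le r(S')$, we obtain
$$
\begin{aligned}
|U|+|A\cap(K_j\setminus K_m)\cap S|&\le|R_a\cap I\cap S'|+|R_1\cap H_j\cap S'|\\
&\le|B_a\cap I\cap S'|+(2\delta+1)\,r(S')+D_a(I)+D_1(H_j).
\end{aligned}\tag{5}
$$

Constraint 0 gives $|A\cap K_{j-2}|\le(a+6\delta)\,r(V_{j-2})$. Combining this with (3), (4) and (5) yields
$$|U|\le D_a(I)+D_1(H_j)+(a+9\delta)\,r(V_{j-2}).$$
Add the bounds for the two parts. $\square$

*Proof of Proposition 1.* The accepted set is a union of $a+6\delta+48T=a+O(\sigma(a))$ independent sets.

Fix a nonempty prefix $H$, and let $j_0$ be the largest integer with $\Gamma^{j_0-1}\le r(H)$. Every element of $H$ has class at most $j_0$.

Consider a rejected $e\in R_a\cap H$ of class $j$. If $e\notin V_j$, then $e$ passes $Z$ at level 1, and Lemma 5 counts it. Otherwise $e\in U_j$. We have $|B_b\cap H_j|\le a\Gamma^j$ for $b\le a$. So Lemmas 6 and 7 give
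$$\sum_{j\le j_0}\mathbb E|U_j|\le\sum_{j\le j_0}\Big(\frac{8a\,e^{-7s}}\theta\,\Gamma^j+2(a+9\delta)\,\Gamma^{j-2}\Big)\le\Big(\frac{16a\,\Gamma e^{-7s}}\theta+\frac{4(a+9\delta)}\Gamma\Big)r(H).$$
Since $a\le e^s$, this is $O(e^{-2s})\,r(H)$. Together with Lemma 5, the total is at most $e^{-s}r(H)$ for $s>s_0$. $\square$

### 2.3 A Matching Negative Result

**Theorem 8.** *There are absolute constants $c',C'>0$ such that, in rank one and for large $n$, every single-sample algorithm has loss at least $c'\ell^{-3}e^{-C'\Delta^2/k}$. If $\Delta+1\le\ell/4$, the same holds for every secretary algorithm.*

*Proof.* Let $d=\Delta+1$. If $d>\ell/4$, then $k=O(\Delta^2/k+1)$. In this case we use the theorem of [EFN18] that every single-sample algorithm has loss at least $2^{-(2k+1)}/(k+1)$.

Now let $d\le\ell/4$ and $h=\lceil\ell/2\rceil$. Take i.i.d. values that equal 2 with probability $2h/n$, equal 1 with probability $2d/n$, and equal 0 otherwise. We may reveal the distribution to the algorithm. This input is also a mixture of secretary instances, so the argument covers both models.

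As $n\to\infty$, the numbers of twos and ones in each half of the sequence become independent Poisson variables with means $h$ and $d$. With probability $\Omega(1/\ell)$, the first half has exactly $h$ twos and $d$ ones. Condition on such a first half and on the algorithm's decisions in it.

Suppose that the algorithm accepted all of these nonzero values. Then it can hold at most $k-d=\ell-1$ twos. It loses at least 1 whenever the second half has at least $h$ twos, which has probability $\Omega(1)$.

Suppose instead that it rejected one of them. Then it loses at least 1 whenever the second half has exactly $x=\ell-h-d$ nonzero values. The number of these values is asymptotically Poisson with mean $\mu=h+d$, and $0\le\mu-x\le3d$. By Stirling's formula, the probability is
$$\Omega(\ell^{-1/2})\,e^{-(\mu-x)^2/\mu}\ \ge\ \Omega(\ell^{-1/2})\,e^{-18d^2/\ell}.$$

The optimum is at most $2\ell$, and $k\le5\ell/4$. The claim follows. $\square$

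## 3 ℓ-out-of-k Secretaries

Draw $n$ independent uniform numbers from $[0,1]$, sort them, and assign them to the arrivals in order. Each element then has an independent uniform arrival time. Break ties in value by independent random numbers, on which we condition.

**Algorithm $\mathrm{SECRETARY}(s)$.**

- Reject all elements up to time $2^{-2s}$.
- For $t=2^{-2s},\dots,1/4,1/2$, run $\mathrm{BOOK}(a_t)$ with $a_t=\lceil t\ell+5\sigma(t\ell)\rceil+1$. The elements arriving in $[0,t]$ are sampled, and those arriving in $(t,2t]$ are live. A sampled element with arrival time $\tau$ is presented to this run at time $\tau+t$.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for every matroid and all $\ell\le k$, some secretary algorithm accepts a set $W$ that is independent in $M^{(k)}$ and satisfies*
$$\mathbb E\,v\big(W\cap G_\ell(E)\big)\ \ge\ \Big(1-2\ell e^{-c\min\{\Delta^2/k,\ \sqrt\Delta\}}\Big)\,v\big(G_\ell(E)\big).$$

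*Proof.* Let $s>s_0$ satisfy $\ell\le e^{s/2}$, and run $\mathrm{SECRETARY}(s)$. The position of an element within $[0,t]$ or $(t,2t]$ is independent of which interval contains it. So each run is a round with $p=t$.

By Proposition 1, the number of independent sets needed to cover $W$ is at most
$$\sum_t\Big(t\ell+O\big(\sqrt{st\ell}+s\big)\Big)\le\ell+O\big(\sqrt{s\ell}+s^2\big).$$

Let $O=G_\ell(E)$ and fix a prefix $H$. An element of $O\cap H$ is missed only if it arrives by time $2^{-2s}$, does not pass the sample of its run, or passes and is rejected. Apply Lemma 3 and Proposition 1 to each of the $2s$ runs. The expected number of missed elements is at most
$$2^{-2s}|O\cap H|+4s\,e^{-s}r(H)\ \le\ (4s+1)e^{-s}\,|O\cap H| .$$
Summing over prefixes, at most a $(4s+1)e^{-s}$ fraction of the optimum is missed.

Take $s=\lfloor c_1\min\{\Delta^2/k,\sqrt\Delta\}\rfloor$, and choose $c_1$ and then $c$ as in the proof of Theorem 2. $\square$

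The two theorems also apply when no returns are allowed.

**Corollary 10.** *For every matroid $M$ and $k\ge2$, selecting an independent set of $M^{(k)}$ admits the ratio $1-O(\sqrt{\log k/k})$. This holds in the secretary model, and in the single-sample prophet model with a fixed order.*

*Proof.* We may assume that $k$ is large. Take $\ell=k-\lceil C\sqrt{k\ln k}\rceil$ for a large constant $C$. The losses in Theorems 2 and 9 are then at most $1/k$. The optimum in $M^{(k)}$ splits into $k$ independent sets, and the best $\ell$ of them carry at least an $\ell/k$ fraction of its value. $\square$

## 4 Implications to Mechanism Design

Let each element be an agent with a private value for being served. The served agents must form an independent set of $M^{(\ell)}$. Agents report bids on arrival, and they do not control the arrival order or the samples. Consider the following mechanism, built on the algorithm of Theorem 2 or Theorem 9.

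- **Phase 1 (online):** Run the algorithm on the bids, and give a ticket to each accepted agent.
- **Phase 2 (offline):** Compute $G_\ell(E)$ from all the bids, including those of agents without tickets. Serve the ticket holders in this set. Charge each served agent the infimum of the bids at which she would have been served.

**Theorem 11.** *The mechanism is truthful for every outcome of its coins, and its ticket holders form an independent set of $M^{(k)}$. Its expected welfare meets the guarantee of Theorem 2 in the single-sample model with a fixed order, and that of Theorem 9 in the secretary model.*

*Proof.* The welfare is $v(W\cap G_\ell(E))$, which is the quantity bounded in both theorems.

For truthfulness, it suffices to show that a served agent $e$ is still served after raising her bid [Mye81]. She remains in $G_\ell(E)$. The state of the algorithm before her arrival does not depend on her bid, so only the decision at her arrival needs checking.

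In RESERVE, she still passes every track that she passed before. The element that she expels is the lightest one in her fundamental circuit with $G_1(Y_j)$, and it does not change. So every open track stays open.

In MAIN, she stays in $R_a\cap\mathrm{cl}(Z)$ and in every set $K_i$ that contained her. So adding her increases no expression in (1) by more than it did before.

In either case she keeps her ticket. $\square$

## References

[ABH+26] H. Abdi, K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, S. Singla. As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869, 2026.

[AGP+25] N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, Q. Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. ITCS 2025.

[AKW14] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. SODA 2014.

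[AS00] D. Assaf, E. Samuel-Cahn. Simple ratio prophet inequalities for a mortal with multiple choices. *Journal of Applied Probability*, 2000.

[DRY11] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC 2011.

[EFN18] T. Ezra, M. Feldman, I. Nehama. Prophets and secretaries with overbooking. EC 2018; arXiv:1805.05094.

[FSZ15] M. Feldman, O. Svensson, R. Zenklusen. A simple $O(\log\log(\mathrm{rank}))$-competitive algorithm for the matroid secretary problem. SODA 2015.

[GHKQ25] R. Gujjar, K. Hua, R. Kleinberg, F. V. Qiu. The $k$-fold matroid secretary problem. arXiv:2512.06611, 2025.

[GM66] J. Gilbert, F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 1966.

[HHL24] S. Har-Peled, E. Harb, V. Livanos. Oracle-augmented prophet inequalities. arXiv:2404.11853, 2024.

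[Kar98] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.

[KW12] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC 2012.

[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[OS26] M. Ortiz-Angel, J. A. Soto. The multiple-choice matroid secretary problem. arXiv:2607.15407, 2026.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Sin26] S. Singla. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.
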